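\documentclass[screen,acmsmall,nonacm]{acmart}
\usepackage{booktabs}
\usepackage{tabularx}
\usepackage{xspace}
\usepackage{cleveref}
\newtheorem{remark}{Remark}

\newcommand{\DRH}{\textsf{DRH}\xspace}
\newcommand{\NP}{\textsf{NP}\xspace}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pal}{\mathcal{P}}
\newcommand{\Inst}{\mathcal{I}}
\newcommand{\Oh}[1]{\mathcal{O}(#1)}
\newcommand{\pal}{\operatorname{pal}}
\newcommand{\den}{\operatorname{den}}
\newcommand{\st}{\operatorname{sc}}
\newcommand{\tw}{\operatorname{tw}}

\begin{document}

\title[Preference Domains for Diversity Refugee Housing]{Preference Domains for Diversity Refugee Housing: An ETH-Based Dichotomy for Few Types and Bounded Tree-Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the diversity model of refugee housing of Knop and Schierreich, refugees are placed on the empty vertices of an $n$-vertex graph so that every refugee and every inhabitant approves the proportions of types among its neighbors. We ask which answers the refugees may be allowed to give if the problem is to remain tractable on tree-like graphs. The number of types is fixed throughout, and the preferences of the inhabitants are unrestricted.

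We settle the question for every \emph{domain}, that is, for every family of permitted approval sets. Call the length of a longest strictly increasing chain of unions of its members the \emph{staircase number} of the domain. If this number is a finite~$\ell$, the problem can be solved in $n^{\Oh{\ell+\tw+1}}$ time on graphs of tree-width~$\tw$. Under the Exponential-Time Hypothesis, the exponent must grow linearly with~$\ell$, and no domain with an infinite staircase number admits a polynomial-time algorithm, already on trees. The algorithm rests on a new bound for representative families in bipartite matching, whose exponent depends on the staircase number and not on the size of the matching. For instance, a few shared approval sets with a few personal vetoes are tractable, while personal Schelling thresholds are \NP-hard on trees with two types.
\end{abstract}

\maketitle

\section{Introduction}

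A town that receives displaced people has to decide who moves into which vacant house. The newcomers are not interchangeable. One wants mostly neighbors who speak her language, another prefers a mixed street, and a third objects only to a few particular situations. In practice, such wishes are collected through a questionnaire, and its designer chooses which answers can be given. A richer questionnaire describes the newcomers better, but it may make a suitable placement much harder to find.

Knop and Schierreich~\cite{KS} introduced a model in which this trade-off can be studied. In their \textsc{Diversity Refugees Housing} problem (\DRH), the town is a graph, called the \emph{topology}, and some of its vertices are occupied by inhabitants. Each inhabitant and each refugee has one of~$\tau$ types and approves certain \emph{palettes}, which are the vectors of proportions of the types in a neighborhood. The task is to house all refugees so that everyone approves the palette they see. They proved that \DRH is \NP-complete for two types on bipartite graphs, and that it is \NP-hard on forests when the number of types is unbounded and the approval sets are given implicitly.

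Neither result covers a community with few types and a simple topology. There, the inhabitants can be handled by routine dynamic programming, because each of them stays at a known vertex. The refugees are different: a house at one end of the town may compete with a house at the other end for the only refugee willing to live in either. If the refugees give only a few distinct answers, we can count how many of each kind have been housed. If they all answer differently, this amounts to remembering a subset of the refugees. This leads to our question.

\begin{quote}
\emph{For which families of approval sets, offered to the refugees, is \DRH tractable on trees and on topologies of bounded tree-width?}
\end{quote}

\subsection{Our Contribution}

We fix the number of types and call any family~$\D$ of sets of palettes a \emph{domain}. In $\DRH(\D)$, the refugees choose their approval sets from~$\D$, and the inhabitants are unrestricted. A \emph{staircase} is a sequence of sets $A_1,\ldots,A_k\in\D$ together with palettes $p_i\in A_i\setminus(A_1\cup\cdots\cup A_{i-1})$. The \emph{staircase number}~$\st(\D)$ is the supremum of the lengths of staircases. It alone decides the answer.

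\begin{theorem}\label{thm:main}
Fix the number of types, and let~$\D$ be any domain.
\begin{enumerate}
\item If~$\st(\D)$ is finite, then $\DRH(\D)$ can be solved in $n^{\Oh{\st(\D)+\tw(G)+1}}$ time on $n$-vertex topologies~$G$.
\item If~$\st(\D)$ is infinite, then $\DRH(\D)$ cannot be solved in polynomial time on trees, unless the Exponential-Time Hypothesis (ETH) fails.
\end{enumerate}
\end{theorem}

The classification is also quantitative. Under ETH, the linear dependence on~$\st(\D)$ is optimal up to a constant factor for each individual domain with a large enough staircase number (\Cref{thm:lower}). When~$\st(\D)$ is infinite, the relevant quantity is the maximum length~$\st_\D(n)$ of a staircase whose palettes have denominators summing to at most~$n$. If long staircases can be constructed efficiently, it determines the exponent of the running time up to a logarithmic factor, again under ETH (\Cref{cor:sparse,thm:growth}). \Cref{tab:results} lists some consequences. In addition, for two types and under ETH, a domain of intervals is tractable on trees only if it is finite (\Cref{cor:intervals}).

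\begin{table}[tb]
\caption{Complexity of $\DRH(\D)$ for a fixed number $\tau\geq2$ of types. Upper bounds hold for bounded tree-width. Lower bounds hold on trees and assume ETH.}
\label{tab:results}
\small
\begin{tabularx}{\textwidth}{Xlll}
\toprule
Refugees' approval sets & Staircases & Upper bound & Excluded time\\
\midrule
any domain with $\st(\D)=\ell$ large & length $\ell$ & $n^{\Oh{\ell}}$ & $\Oh{n^{\varepsilon\ell}}$\\
$b$ templates, $k$ personal vetoes & length $\leq b(k+1)$ & $n^{\Oh{b(k+1)}}$ & \\
any two share at most $k$ vetoes & length $\leq k+2$ & $n^{\Oh{k+1}}$ & \\
thresholds on one type & $\st_\D(n)=\Theta(n^{2/3})$ & $2^{\Oh{n^{2/3}\log n}}$ & $2^{o(n^{2/3})}$\\
unrestricted, $\alpha=\tau/(\tau+1)$ & $\st_\D(n)=\Theta(n^{\alpha})$ & $2^{\Oh{n^{\alpha}\log n}}$ & $2^{o(n^{\alpha})}$\\
\bottomrule
\end{tabularx}
\end{table}

The main tool is a statement about bipartite matchings (\Cref{thm:splits}). Suppose that the refugees must be divided between two parts of the town. For a finite staircase number, we compute a polynomial-size list of divisions without knowing which houses either part will use. Whenever some division works, one from the list works too. To prove this, we take market-clearing prices for the houses and let every refugee move to her cheapest acceptable house within her part. The houses chosen in one part form a staircase, so there are few of them, and together with their loads they still determine the division.

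\subsection{Related Work}

Restricted preferences in refugee housing were proposed as a research direction in~\cite{KS}. Schierreich~\cite{Sch} studied one such restriction, upper bounds in the anonymous model, and gave polynomial-time algorithms for forests and for bounded tree-width. In that model, refugees have no preferences.

The closest positive results known to us require that there be few distinct preferences. In Schelling games, equilibria can be computed on trees~\cite{EGISV}, and welfare can be maximized for bounded tree-width~\cite{DEG}, in polynomial time for a fixed number of types. There, the type of an agent determines its preferences. For hedonic diversity games, Ganian et al.~\cite{GHKSS} give an \textsf{XP} algorithm in the number of colors and distinct preference lists. These settings correspond to finite domains, whereas \Cref{thm:main} also covers instances in which no two refugees agree. The step of first fixing the types and then assigning individuals by a matching appears in~\cite{GHKSS}. Individual preferences over the \emph{number} of neighbors were recently studied by Deligkas et al.~\cite{DESV}.

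Representative families go back to Monien~\cite{Mon}. The general bound for linear matroids~\cite{FLPS} applies to our matching constraint, but it is exponential in the number of refugees. Staircases are a known notion. They are the uniquely restricted matchings of a bipartite graph~\cite{GHL}, and their length is the chain length used in sparsification~\cite{BG}. Closest in spirit is the work of Marx, Sankar, and Schepper~\cite{MSS} on the \textsc{AntiFactor} problem. They call staircases half-induced matchings, derive lower bounds from them, and conjecture that they also govern the size of representative sets; their upper bounds are algebraic. Their conjecture concerns a different compatibility relation, and we do not resolve it. Finally, the prices in our proof are the classical dual variables of the assignment problem~\cite{SS}.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$. The sum of multisets~$X$ and~$Y$ is~$X+Y$, and the \emph{support} of a multiset is the set of its distinct elements. The number $\tau\geq2$ of types is a constant, and constants hidden in asymptotic notation may depend on it.

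\subsection{Refugee Housing}

For a non-zero vector~$c$ of~$\tau$ non-negative integers, let $\pal(c)=c/\|c\|_1$, and let $\pal(\mathbf 0)=\mathbf 0$. These vectors are the \emph{palettes}, and~$\Pal$ is the set of all of them. The \emph{denominator}~$\den(p)$ is the least positive integer~$d$ for which~$dp$ is integral. Thus, $\den(\pal(c))\leq\max\{1,\|c\|_1\}$.

An instance~$\Inst$ of \DRH consists of a graph $G=(V,E)$ with~$n$ vertices, a set~$I$ of inhabitants, a non-empty set~$R$ of refugees, and an injection $\iota\colon I\to V$. The vertices in $V_U=V\setminus\iota(I)$ are called \emph{houses}, and $|R|\leq|V_U|$. Each agent $a\in I\cup R$ has a type in~$[\tau]$ and an approval set $A_a\subseteq\Pal$. A \emph{housing} is an injection $\pi\colon R\to V_U$. It is \emph{respecting} if $\pal(c)\in A_a$ for every agent~$a$, where~$c$ counts the agents of each type on the vertices adjacent to that of~$a$. The question is whether a respecting housing exists.

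A palette is \emph{possible} at a vertex~$v$ if it arises at~$v$ when each house adjacent to~$v$ is either left vacant or given some type. Let~$\Pal_\Inst$ be the set of palettes possible at some house, so $|\Pal_\Inst|\leq n^\tau$. Other palettes cannot influence a refugee. We therefore assume that a refugee's approval set is given as a list of palettes from~$\Pal_\Inst$, and an inhabitant's as a list of palettes possible at its vertex. The input has size~$n^{\Oh{1}}$, and the lists can be obtained from approval oracles with polynomially many calls.

\subsection{Preference Domains}

A \emph{domain} is a family $\D\subseteq2^\Pal$. The problem $\DRH(\D)$ is \DRH with the promise that each refugee's list equals $A\cap\Pal_\Inst$ for some $A\in\D$.

\begin{definition}
A \emph{staircase} of length~$k$ in~$\D$ is a sequence $(A_1,p_1),\ldots,(A_k,p_k)$ such that $p_i\in A_i\in\D$ for all~$i$, and $p_j\notin A_i$ for all $i<j$. Its \emph{weight} is $\sum_i\den(p_i)$. We denote by~$\st_\D(s)$ the maximum length of a staircase of weight at most~$s$, and we set $\st(\D)=\sup_s\st_\D(s)$.
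\end{definition}

The palettes of a staircase are distinct, and every subsequence of a staircase is a staircase.

\begin{example}
Suppose that every refugee names one palette. If it is the only palette she approves, then any sequence of distinct palettes gives a staircase, and the staircase number is infinite. If it is the only palette she rejects, then the staircase number is two, as the first set of a staircase rejects all later palettes. Both domains are infinite, and in both an answer carries the same amount of information.
\end{example}

\begin{lemma}\label{lem:scale}
For all positive integers~$a$ and~$s$, we have $\st_\D(as)\leq2a\cdot\st_\D(s)+a$.
\end{lemma}
\begin{proof}
In a staircase of weight at most~$as$, fewer than~$a$ palettes have a denominator above~$s$. Cut the others greedily into consecutive groups of weight at most~$s$. Any two consecutive groups weigh more than~$s$ together, so there are at most~$2a$ groups. Each of them is a staircase.
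\end{proof}

\subsection{Tree-Width and the Exponential-Time Hypothesis}

A tree decomposition of width at most $2\tw(G)+1$ can be found in $2^{\Oh{\tw(G)}}n$ time~\cite{Kor}. In polynomial time, it can be made \emph{nice with introduce-edge nodes}~\cite{Cyg}. We use the following properties. The tree is rooted and has polynomial size, each node has at most two children, and the root and the leaves have empty bags. Each node introduces at most one vertex. Each edge is introduced at exactly one node, whose bag contains both its ends.

We use ETH in the form given by the Sparsification Lemma.

\begin{theorem}[\cite{IP,IPZ}]\label{thm:eth}
If ETH holds, there is $\delta>0$ such that \textsc{3-SAT} cannot be solved in $\Oh{2^{\delta M}}$ time, where~$M$ is the number of literal occurrences in the formula.
\end{theorem}

\section{Dividing the Refugees}\label{sec:splits}

This section concerns only bipartite matchings. Let $R=[m]$, let~$P$ be a finite set of \emph{points}, and let every $r\in R$ have a set $B_r\subseteq P$. A multiset~$X$ of points \emph{fits} a set $S\subseteq R$ if there is a bijection from~$S$ to the elements of~$X$, counted with multiplicity, that sends each~$r$ into~$B_r$. We call~$X$ \emph{$L$-low} if there are no $r_1,\ldots,r_{L+1}\in R$ and $p_1,\ldots,p_{L+1}$ in the support of~$X$ such that $p_i\in B_{r_i}$ for all~$i$, and $p_j\notin B_{r_i}$ for all $i<j$.

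A \emph{split} of a pair~$(X,Y)$ of multisets is a set $S\subseteq R$ such that~$X$ fits~$S$ and~$Y$ fits~$R\setminus S$. A split exists if and only if~$X+Y$ fits~$R$. In this case, the \emph{canonical split}~$S(X,Y)$ is the unique split minimizing $\sum_{r\in S}2^r$.

The key observation is that every canonical split is already the canonical split of a pair with small supports.

\begin{lemma}\label{lem:compress}
Let~$X$ and~$Y$ be $L$-low, and let~$X+Y$ fit~$R$. Then there are multisets~$X^*$ and~$Y^*$, each with a support of size at most~$L$, such that $X^*+Y^*$ fits~$R$ and $S(X^*,Y^*)=S(X,Y)$.
\end{lemma}
\begin{proof}
Let~$U_X$ and~$U_Y$ be disjoint copies of the supports of~$X$ and~$Y$. We call them the two \emph{sides}. For $u\in U_X\cup U_Y$, let~$b_u$ be the multiplicity of~$u$ in the respective multiset, and write $r\sim u$ if the point~$u$ lies in~$B_r$. Set $c_{ru}=2^r$ for $u\in U_X$ and $c_{ru}=0$ for $u\in U_Y$.

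An \emph{assignment} is a map $\mu\colon R\to U_X\cup U_Y$ with $r\sim\mu(r)$ for all~$r$. Its \emph{loads} are the numbers~$|\mu^{-1}(u)|$, and its \emph{cost} is $\sum_rc_{r\mu(r)}$. The splits of~$(X,Y)$ are exactly the sets~$\mu^{-1}(U_X)$ for assignments~$\mu$ with loads~$b$. Let~$\mu$ be a cheapest assignment with loads~$b$. Then $\mu^{-1}(U_X)=S$, where $S=S(X,Y)$.

The transportation polytope is integral, so~$\mu$ is an optimal solution of the linear program
\[
\min\Bigl\{\sum_{r\sim u}c_{ru}x_{ru}\;\Bigm|\;\sum_{u}x_{ru}=1\text{ for all }r,\quad\sum_{r}x_{ru}=b_u\text{ for all }u,\quad x\geq0\Bigr\},
\]
which has a variable~$x_{ru}$ for each pair $r\sim u$. By complementary slackness, there are real \emph{prices}~$y_u$ with
\begin{equation}\label{eq:prices}
c_{r\mu(r)}+y_{\mu(r)}\leq c_{ru}+y_u\qquad\text{whenever }r\sim u.
\end{equation}
Order each side by non-decreasing price, breaking ties arbitrarily. Let~$\mu^*(r)$ be the first~$u$ with $r\sim u$ on the side containing~$\mu(r)$. For a fixed~$r$, the cost~$c_{ru}$ is constant on each side. Hence,~\eqref{eq:prices} remains true with~$\mu^*$ in place of~$\mu$. Let~$X^*$ and~$Y^*$ be the multisets given by the loads of~$\mu^*$ on~$U_X$ and~$U_Y$. No element of~$R$ changed sides, so~$S$ is a split of~$(X^*,Y^*)$.

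We first bound the supports. List the elements of one side that have positive load as $u_1,\ldots,u_k$, from the last in the order to the first, and choose~$r_i$ with $\mu^*(r_i)=u_i$. Then $r_i\sim u_i$. For $i<j$, the element~$u_j$ precedes~$u_i$, so $r_i\not\sim u_j$ by the choice of~$\mu^*(r_i)$. As~$X$ and~$Y$ are $L$-low, we get $k\leq L$.

It remains to show that~$S$ is canonical for~$(X^*,Y^*)$. Any split~$S'$ of this pair comes from an assignment~$\nu$ with the same loads as~$\mu^*$. Summing~\eqref{eq:prices} for~$\mu^*$ with $u=\nu(r)$ gives
\[
\sum_{r\in S}2^r+\sum_{r\in R}y_{\mu^*(r)}\leq\sum_{r\in S'}2^r+\sum_{r\in R}y_{\nu(r)}.
\]
The two sums of prices are equal because the loads are equal. Therefore, $S=S(X^*,Y^*)$.
\end{proof}

\begin{theorem}\label{thm:splits}
Given~$(B_r)_{r\in R}$ and~$L$, we can compute in $(m|P|+1)^{2L+\Oh{1}}$ time a family $\mathcal Z\subseteq2^R$ of size at most $(m|P|+1)^{2L}$ with the following property. For all $L$-low multisets~$X$ and~$Y$ such that~$X+Y$ fits~$R$, the family~$\mathcal Z$ contains a split of~$(X,Y)$.
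\end{theorem}
\begin{proof}
A multiset with at most~$m$ elements and a support of size at most~$L$ is described by~$L$ entries, each either blank or a point with a multiplicity in~$[m]$. We enumerate all pairs~$(X^*,Y^*)$ of such multisets. For each pair, one minimum-cost bipartite matching computation with $\Oh{m}$-bit costs decides whether $X^*+Y^*$ fits~$R$ and, if so, finds~$S(X^*,Y^*)$. Let~$\mathcal Z$ consist of the splits found. The property follows from \Cref{lem:compress}.
\end{proof}

\Cref{thm:splits} yields representative families. From any collection of $L$-low multisets, keep for each $S\in\mathcal Z$ one member that fits~$S$, if there is one. If an $L$-low multiset~$Y$ completes some member to a multiset fitting~$R$, then it also completes a member that we kept.

\begin{remark}
The exponent must be linear in~$L$. Suppose that there are~$L$ points and that each is the only element of~$B_r$ for~$m/L$ indices~$r$. Then exactly one multiset fits~$R$. It can be written as~$X+Y$ in $(m/L+1)^L$ ways, and no two of them have a common split.
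\end{remark}

\section{The Algorithm}\label{sec:algorithm}

We now combine \Cref{thm:splits} with dynamic programming. The same algorithm serves all domains, and it does not need to know the domain.

\begin{theorem}\label{thm:algorithm}
There is an algorithm that, for every domain~$\D$, solves each instance of $\DRH(\D)$ in $n^{\Oh{\tw(G)+\st_\D(n+2|E|)+1}}$ time.
\end{theorem}
\begin{proof}
A \emph{pattern} is a map $\chi\colon V\to\{0\}\cup[\tau]$ that sends the vertex of each inhabitant to its type. The value~$0$ marks a vacant house. Let~$c_\chi(v)$ count the neighbors of~$v$ with each value in~$[\tau]$. The pattern is \emph{admissible} if $\pal(c_\chi(\iota(h)))\in A_h$ for all $h\in I$. Its \emph{census} is the multiset of pairs $(\chi(v),\pal(c_\chi(v)))$ over all houses~$v$ with $\chi(v)\neq0$.

Set $P=[\tau]\times\Pal_\Inst$, and set $B_r=\{t\}\times A_r$ for a refugee~$r$ of type~$t$. We call a pattern a \emph{solution} if it is admissible and its census fits~$R$. The bijection witnessing the fit is a respecting housing, and every respecting housing induces a solution. Thus, it suffices to decide whether a solution exists.

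\textbf{Every census is low.} Let~$\ell$ be the maximum length of a staircase of weight at most $n+2|E|$ in the family $\{A_r\mid r\in R\}$. All palettes of such a staircase lie in~$\Pal_\Inst$, where each~$A_r$ agrees with a member of~$\D$. Hence, $\ell\leq\st_\D(n+2|E|)$. We find~$\ell$ in $n^{\Oh{\ell+1}}$ time by trying all sequences of refugees and palettes of length $1,2,\ldots$ until some length fails.

Let $L=\tau\ell$, and suppose that some census is not $L$-low. Among the~$L+1$ witnessing points, some~$\ell+1$ have the same type. Their palettes and the corresponding approval sets form a staircase. These points come from distinct houses, so the weight of the staircase is at most $\sum_v\max\{1,\deg(v)\}\leq n+2|E|$. This contradicts the choice of~$\ell$. Hence, every census, and every sub-multiset of it, is $L$-low. We compute the family~$\mathcal Z$ of \Cref{thm:splits}, which takes $n^{\Oh{\ell+1}}$ time.

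\textbf{Partial patterns.} Take a nice tree decomposition of width at most $2\tw(G)+1$. For a node~$x$ with bag~$\beta(x)$, let~$V_x$ and~$E_x$ be the vertices and the edges introduced in its subtree, and let $W_x=V_x\setminus\beta(x)$. All edges incident to~$W_x$ lie in~$E_x$.

A \emph{partial pattern} at~$x$ is the restriction of a pattern to~$V_x$. It determines the palette at each vertex of~$W_x$. We call it admissible if the inhabitants in~$W_x$ approve their palettes, and we take its census over the houses in~$W_x$ only. Its \emph{state} records, for each $v\in\beta(x)$, the value at~$v$ and the number of neighbors of each type that are joined to~$v$ by edges of~$E_x$. There are $n^{\Oh{\tw(G)+1}}$ states.

We use the following exchange property. Let~$\chi$ be an admissible pattern with census~$X+Y$, where~$X$ is the census of~$\chi|_{V_x}$. Replace~$\chi|_{V_x}$ by an admissible partial pattern with the same state and with census~$X'$. This changes neither the value nor the neighbor counts of any vertex outside~$W_x$. The result is therefore an admissible pattern with census~$X'+Y$.

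\textbf{The tables.} We compute a set~$\mathcal F_x$ of admissible partial patterns for each node~$x$, from the leaves to the root. A \emph{candidate} at~$x$ is an admissible partial pattern at~$x$ whose restriction to~$V_y$ lies in~$\mathcal F_y$ for every child~$y$ of~$x$. We list the candidates by trying at most $(\tau+1)\prod_y|\mathcal F_y|$ combinations. For every state and every $S\in\mathcal Z$, we put into~$\mathcal F_x$ one candidate with that state whose census fits~$S$, if there is one. Each fit is tested by bipartite matching. We accept if the table of the root contains a pattern whose census fits~$R$.

Every table has size $n^{\Oh{\tw(G)+\ell+1}}$, which gives the claimed running time. If we accept, then we have found a solution, as the root has an empty bag.

\textbf{Completeness.} We show by induction that, for every node~$x$, every solution can be changed on~$W_x$ alone into a solution whose restriction to~$V_x$ lies in~$\mathcal F_x$. For the root, this finishes the proof.

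Given a solution, apply the induction hypothesis to the children of~$x$ one after the other. We have $W_y\subseteq W_x$ for each child~$y$. If there are two children~$y$ and~$y'$, then $W_{y'}\cap V_y=\emptyset$, so the second change does not undo the first. We obtain a solution~$\chi$ such that~$\chi|_{V_x}$ is a candidate. Write the census of~$\chi$ as~$X+Y$, where~$X$ is the census of~$\chi|_{V_x}$. By \Cref{thm:splits}, some $S\in\mathcal Z$ is a split of~$(X,Y)$. Hence,~$\mathcal F_x$ contains a partial pattern with the same state as~$\chi|_{V_x}$ whose census~$X'$ fits~$S$. The exchange property yields an admissible pattern with census~$X'+Y$. Since~$Y$ fits~$R\setminus S$, this pattern is a solution.
\end{proof}

This proves the first part of \Cref{thm:main}. Graphs of bounded tree-width and planar graphs have~$\Oh{n}$ edges, and planar graphs have tree-width~$\Oh{\sqrt n}$~\cite{Cyg}. Together with \Cref{lem:scale}, we get the following.

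\begin{corollary}\label{cor:sparse}
For every domain~$\D$, the problem $\DRH(\D)$ can be solved in $n^{\Oh{\st_\D(n)+1}}$ time on topologies of bounded tree-width, and in $n^{\Oh{\st_\D(n)+\sqrt n}}$ time on planar topologies.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

Next, we show that every long staircase causes hardness. The difficulty is that a staircase says nothing about whether $p_j\in A_i$ for $j<i$. It can therefore enforce inequalities between numbers of occupied houses, but no equalities. We use two opposite inequalities to transfer a binary number between distant parts of a tree.

A staircase is \emph{anchored} at a type~$g$ if all its palettes have a positive $g$-th coordinate. At most one palette of a staircase is~$\mathbf 0$. By the pigeonhole principle, for $k\geq1$,
\begin{equation}\label{eq:anchor}
\text{every staircase of length }6\tau k\text{ contains an anchored staircase of length }4k+1.
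\end{equation}
By the \emph{table} of a staircase, we mean its palettes together with the list of pairs~$(i,j)$ with $p_j\in A_i$. Let~$e_g$ be the palette whose $g$-th coordinate is~$1$.

\begin{lemma}\label{lem:reduction}
Let $k,q\geq1$. Suppose that we are given the table of a staircase in~$\D$ of length~$4k+1$ and weight at most~$s$ that is anchored at~$g$, and a 3-CNF formula~$\varphi$ with at most~$kq$ literal occurrences. In $(2^qs)^{\Oh{1}}$ time, we can construct an instance of $\DRH(\D)$ on a tree with at most $13\cdot2^qs$ vertices that has a respecting housing if and only if~$\varphi$ is satisfiable. All refugees have type~$g$. Each inhabitant either approves everything, or has type~$g$ and approves only~$e_g$.
\end{lemma}
\begin{proof}
We may assume that~$\varphi$ has at least one clause, no empty clause, and no unused variable. We first build a formula~$\psi$ whose incidence graph is a forest, and then turn it into a topology.

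\textbf{The formula~$\psi$.} Let~$\lambda_o$ be the literal at an occurrence~$o$. The \emph{main variables} of~$\psi$ are the variables of~$\varphi$ and a new variable~$y_o$ for each occurrence~$o$. For each clause~$C$ of~$\varphi$, we add the clause $\bigvee_{o\in C}y_o$.

Partition the occurrences into~$k$ possibly empty blocks of size at most~$q$. To \emph{tie} a new variable~$z$ to a literal~$\lambda$ means to add the clause $\neg z\vee\lambda$. For each block $\{o_0,\ldots,o_{t-1}\}$, we create two sets of new variables, called \emph{channels}. For each $i<t$,
\begin{itemize}
\item the first channel has~$2^i$ variables tied to~$\lambda_{o_i}$ and~$2^i$ variables tied to~$\neg y_{o_i}$, and
\item the second channel has~$2^i$ variables tied to~$\neg\lambda_{o_i}$ and~$2^i$ variables tied to~$y_{o_i}$.
\end{itemize}
Number the channels by $j\in[2k]$. Channel~$j$ has~$2K_j$ variables, where $K_j=2^t-1$ and~$t$ is the size of its block. The formula~$\psi$ has two properties.
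\begin{enumerate}
\item[(a)] If~$\varphi$ is satisfiable, then~$\psi$ has a satisfying assignment with exactly~$K_j$ true variables in every channel~$j$.
\item[(b)] If~$\psi$ has a satisfying assignment with at least~$K_j$ true variables in every channel~$j$, then~$\varphi$ is satisfiable.
\end{enumerate}
For~(a), give~$y_o$ the value of~$\lambda_o$, and give each channel variable the value of the literal it is tied to. For~(b), fix a block of size~$t$, and let $K=2^t-1$, $a=\sum_i2^i\lambda_{o_i}$, and $b=\sum_i2^iy_{o_i}$. The first channel has at most $a+(K-b)$ true variables, and the second has at most $(K-a)+b$. Both numbers are at least~$K$, so $a=b$. Thus, $y_o=\lambda_o$ for every occurrence~$o$, and every clause of~$\varphi$ is satisfied.

In the incidence graph of~$\psi$, each channel variable forms a pendant path with its only clause. Removing these paths leaves disjoint stars and isolated vertices. Hence, the incidence graph is a forest.

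\textbf{The instance.} Let~$(A_0,p_0)$ be a member of the staircase with the smallest denominator. Denote the others by $(A_1,p_1),\ldots,(A_{4k},p_{4k})$, in their original order. For each variable~$z$ of~$\psi$, we create houses~$z^+$ and~$z^-$, representing~$z$ and~$\neg z$. If~$z$ is a main variable, both get the \emph{label}~$p_0$. If~$z$ is in channel~$j$, then~$z^+$ gets the label~$p_{2j-1}$ and~$z^-$ gets the label~$p_{2j}$.

For each variable~$z$, we add a \emph{guard} adjacent to~$z^+$ and~$z^-$. For each clause of~$\psi$, we add a guard adjacent to the houses of its literals. This part follows the basic reduction of~\cite{KS}. Guards are inhabitants of type~$g$ that approve only~$e_g$.

Consider a house with label~$p$ and~$\gamma$ adjacent guards. We attach pendant inhabitants, called \emph{fillers}, so that its neighbors are counted by the vector $(\gamma+1)\den(p)\,p$. The $g$-th coordinate of this vector is at least~$\gamma+1$, so this is possible and uses at least one filler. Fillers approve everything. The graph built so far is a forest. We choose a filler in each component and connect the chosen fillers by a path, which gives a tree. Houses are adjacent only to inhabitants, so the only palette possible at a house is its label.

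All refugees have type~$g$. Let~$N$ be the number of main variables. There are~$N$ refugees with the set~$A_0$ and, for each channel~$j$, there are~$K_j$ refugees with~$A_{2j-1}$ and~$K_j$ refugees with~$A_{2j}$. Their lists can be read from the table. The number of refugees equals the number of variables of~$\psi$. Observe that a guard is satisfied exactly when it has a refugee as a neighbor.

\textbf{Correctness.} Let~$\varphi$ be satisfiable. Take the assignment from~(a) and occupy the houses of the true literals. For each~$i$, there are as many occupied houses with label~$p_i$ as refugees with the set~$A_i$, and we match them to each other. All refugees and all guards are satisfied.

Conversely, consider a respecting housing. There are~$|R|$ variable guards, and their neighborhoods are disjoint. Hence, exactly one of~$z^+$ and~$z^-$ is occupied for every~$z$. This defines an assignment, which satisfies~$\psi$ because of the clause guards.

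Fix a channel~$j$ with~$t_j$ true variables, and consider the prefix of the original staircase that ends with $(A_{2j-1},p_{2j-1})$. Let $N'=N$ if this prefix contains~$(A_0,p_0)$, and let $N'=0$ otherwise. Exactly $N'+\sum_{i<j}2K_i+K_j$ refugees have their set in the prefix. They reject all labels outside it. Exactly $N'+\sum_{i<j}2K_i+t_j$ occupied houses have their label in the prefix. Therefore, $t_j\geq K_j$, and~$\varphi$ is satisfiable by~(b).

\textbf{Size.} Every inhabitant is adjacent to a house. A house with label~$p$ and~$\gamma$ guards accounts, with its neighbors, for at most $(\gamma+2)\den(p)$ vertices. Each label other than~$p_0$ is on fewer than~$2^{q+1}$ houses, all with $\gamma\leq2$. These account for at most $8\cdot2^qs$ vertices. There are at most~$4kq$ houses with label~$p_0$, and they have at most $4kq+kq+2k\cdot2^{q+1}$ edges to guards. Since $\den(p_0)\leq s/(4k+1)$, they account for at most $17k2^q\cdot s/(4k+1)\leq5\cdot2^qs$ vertices. The construction takes time polynomial in~$2^qs$.
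\end{proof}

First, we apply the reduction with a fixed staircase and long blocks. The table is then a finite object that can be built into the reduction, so the domain need not even be computable.

\begin{theorem}\label{thm:lower}
Assume ETH. There are constants $\varepsilon>0$ and~$\ell_0$, depending only on~$\tau$, with the following property. If a domain~$\D$ has a staircase of length $\ell\geq\ell_0$, then $\DRH(\D)$ cannot be solved in $\Oh{n^{\varepsilon\ell}}$ time on trees.
\end{theorem}
\begin{proof}
Let~$\delta$ be as in \Cref{thm:eth}, and let the reduction of \Cref{lem:reduction} run in $\Oh{(2^qs)^c}$ time. Set $\varepsilon=\delta/(12\tau)$ and $\ell_0=\max\{6\tau,c/\varepsilon\}$. For $k=\lfloor\ell/(6\tau)\rfloor$, we have $c\leq\varepsilon\ell\leq\delta k$. By~\eqref{eq:anchor}, we can fix an anchored staircase of length~$4k+1$; its weight is a constant. Given a formula with~$M$ occurrences, we apply \Cref{lem:reduction} with $q=\lceil M/k\rceil$ and get a tree with $n=\Oh{2^{M/k}}$ vertices. The reduction followed by an $\Oh{n^{\varepsilon\ell}}$-time algorithm would take $\Oh{2^{\delta M}}$ time, contradicting \Cref{thm:eth}.
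\end{proof}

If~$\st(\D)$ is infinite, \Cref{thm:lower} applies with arbitrarily large~$\ell$. This proves the second part of \Cref{thm:main}.

To obtain stronger bounds, we let the staircase grow with the formula. We call~$\D$ \emph{constructible} if, given~$s$, we can compute in~$s^{\Oh{1}}$ time the table of a staircase of weight at most~$s$ and length~$\Omega(\st_\D(s))$.

\begin{theorem}\label{thm:growth}
Let~$\D$ be a constructible domain with an infinite staircase number. Unless ETH fails, $\DRH(\D)$ cannot be solved in $2^{o(\st_\D(n))}\cdot n^{\Oh{1}}$ time on trees. If $\st_\D(s)\geq s^{\Omega(1)}$, then $\DRH(\D)$ is \NP-hard on trees.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. Fix a small rational $\eta>0$, and consider a formula with~$M$ occurrences, where~$M$ is large. We construct staircases for $s=1,2,4,\ldots$ while $s\leq2^{\eta M}$, and we stop as soon as one has length at least~$6\tau M$.

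If we stop at~$s$, we use~\eqref{eq:anchor} and apply \Cref{lem:reduction} with $k=M$ and $q=1$. This gives $n\leq26s$. As we did not stop at~$s/2$, we have $\st_\D(s/2)=\Oh{M}$, and so $\st_\D(n)=\Oh{M}$ by \Cref{lem:scale}.

If we never stop, then $\st_\D(2^{\eta M})=\Oh{M}$ for the same reason. We apply \Cref{lem:reduction} to a fixed anchored staircase with $k=\lceil2/\eta\rceil$ and $q=\lceil M/k\rceil$. This gives $n=\Oh{2^{\eta M/2}}$, so $n\leq2^{\eta M}$ and again $\st_\D(n)=\Oh{M}$.

In both cases, we decide the formula in $2^{o(M)+\Oh{\eta M}}$ time, where the constant in~$\Oh{\eta M}$ does not depend on~$\eta$. For small~$\eta$, this contradicts \Cref{thm:eth}.

Finally, if $\st_\D(s)\geq s^{\Omega(1)}$, then a staircase of length~$6\tau M$ is found for some $s=M^{\Oh{1}}$. The reduction with $k=M$ and $q=1$ then runs in polynomial time.
\end{proof}

\section{Natural Domains}\label{sec:domains}

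The complexity of a questionnaire can now be read from its staircases. We begin with three kinds of domains that may be infinite and are nevertheless tractable.

\begin{proposition}\label{prop:easy}
For fixed~$b$ and~$k$, the problem $\DRH(\D)$ is solvable in polynomial time on topologies of bounded tree-width in each of the following cases.
\begin{enumerate}
\item Each member of~$\D$ arises from one of~$b$ fixed templates $B\subseteq\Pal$ by removing at most~$k$ palettes. Here, $\st(\D)\leq b(k+1)$.
\item Any two distinct members of~$\D$ reject at most~$k$ common palettes. Here, $\st(\D)\leq k+2$.
\item Each member of~$\D$ equals $\{p\in\Pal\mid f(p)\neq0\}$ for a real polynomial~$f$ of degree at most~$k$. Here, $\st(\D)\leq\binom{\tau+k}{k}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider a staircase. In~(1), take its members that use a given template. The first of them removes from the template the palettes of all the others, so there are at most~$k+1$ of them. In~(2), the sets~$A_1$ and~$A_2$ are distinct, and both reject $p_3,p_4,\ldots$\,. In~(3), the matrix~$(f_i(p_j))_{i,j}$ is triangular with a non-zero diagonal, so the polynomials~$f_i$ are linearly independent. The running time follows from \Cref{thm:main}.
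\end{proof}

Personal additions behave very differently from personal vetoes. If a template~$B$ rejects infinitely many palettes, then these palettes give arbitrarily long staircases in $\{B\cup\{p\}\mid p\in\Pal\}$. Under ETH, a single extra approval per refugee thus rules out a polynomial-time algorithm on trees.

\begin{remark}
In case~(3), the approvals are the non-zero entries of a real matrix of bounded rank, which suggests an algebraic approach along the lines of Barvinok's algorithm for permanents~\cite{Bar}. Such a matrix need not exist in general. The subgraphs of the incidence graph of a projective plane with~$N$ points give $2^{\Omega(N^{3/2})}$ systems of vetoes that satisfy~(2) with $k=1$. Real $N\times N$ matrices of bounded rank have only $2^{\Oh{N\log N}}$ zero patterns~\cite{RBG}.
\end{remark}

A standard restriction in social choice is that agents approve intervals. For $\tau=2$, order the non-zero palettes by their first coordinate. A set is an \emph{interval} if, along with any two non-zero palettes, it contains all palettes between them.

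\begin{corollary}\label{cor:intervals}
Assume ETH, let $\tau=2$, and let~$\D$ consist of intervals. Then $\DRH(\D)$ is solvable in polynomial time on trees if and only if~$\D$ is finite.
\end{corollary}
\begin{proof}
The sets of a staircase are distinct, so $\st(\D)\leq|\D|$. Now let~$\D$ be infinite, and disregard the palette~$\mathbf 0$. An interval is the intersection of its upward and downward closures. By symmetry, we may assume that the members of~$\D$ have infinitely many distinct upward closures. These are nested, so for every~$k$ there are $A_1,\ldots,A_k\in\D$ with non-empty, strictly increasing upward closures. Each~$A_i$ contains a palette outside the upward closures of its predecessors. This gives a staircase of length~$k$, and \Cref{thm:main} applies.
\end{proof}

The best-known intervals are the tolerance thresholds of Schelling~\cite{Sche}, where an agent demands that at least a given fraction of its neighbors be of its own type. Let~$\D_{\mathrm{thr}}$ consist of the sets $\{p\in\Pal\mid p(1)\geq\theta\}$ for rational $\theta\in[0,1]$, where~$p(1)$ is the first coordinate of~$p$.

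\begin{corollary}\label{cor:exponents}
Let $\alpha=2/3$ for $\D=\D_{\mathrm{thr}}$, and let $\alpha=\tau/(\tau+1)$ for $\D=2^\Pal$. Then $\DRH(\D)$ can be solved in $2^{\Oh{n^\alpha\log n}}$ time on planar topologies and on topologies of bounded tree-width. On trees, it is \NP-hard and cannot be solved in $2^{o(n^\alpha)}$ time unless ETH fails. For~$\D_{\mathrm{thr}}$, the lower bounds hold even if every agent, including the inhabitants, has a threshold on its own type.
\end{corollary}
\begin{proof}
Let $a=2$ in the first case and $a=\tau$ in the second, so that $\alpha=a/(a+1)$. By \Cref{cor:sparse,thm:growth}, it suffices to show that $\st_\D(s)=\Theta(s^\alpha)$ and that~$\D$ is constructible.

The palettes of a staircase are distinct, and for~$\D_{\mathrm{thr}}$ even their first coordinates are distinct. Hence,~$\Oh{d^a}$ of them have a denominator at most~$d$. If the weight is at most~$s$, there are at most~$s/d$ others. Taking $d=\lceil s^{1/(a+1)}\rceil$ gives $\st_\D(s)=\Oh{s^\alpha}$.

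Conversely, take the vectors in~$[d]^a$ whose first two coordinates are coprime, and pad them with zeros to length~$\tau$. There are at least $d^a(1-\sum_{j\geq2}j^{-2})\geq d^a/3$ of them. Their palettes are distinct, and their denominators sum to at most~$ad^{a+1}$. For~$2^\Pal$, these palettes form a staircase with singleton sets. For~$\D_{\mathrm{thr}}$, we sort them by decreasing first coordinate and use these coordinates as thresholds. Taking $d=\lfloor(s/a)^{1/(a+1)}\rfloor$ gives length~$\Omega(s^\alpha)$ in polynomial time.

All these staircases are anchored at type~$1$, so we can always use \Cref{lem:reduction} with $g=1$. For~$\D_{\mathrm{thr}}$, the refugees then have thresholds on their own type, the guards have threshold~$1$, and the fillers have threshold~$0$.
\end{proof}

\section{Conclusions}

For a fixed number of types and under ETH, we determined which domains of refugees' preferences make diversity refugee housing polynomial-time solvable on tree-like topologies. Neither the number of possible answers nor the simplicity of an individual answer decides this. What matters is how many times a further refugee can approve something that all previous ones rejected.

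Some questions remain. For domains with polynomially growing staircases, our bounds differ by a factor of~$\log n$ in the exponent. Next, our lower bounds use two simple kinds of inhabitants, and the classification may change if the inhabitants must also choose from a domain that lacks them. Finally, \Cref{thm:splits} is not tied to housing. It may be useful in other problems in which a dynamic program builds a structure whose positions are then matched to individual agents.

\end{document}
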